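# A Short Convergence Proof for the Iusem–Sosa Projection Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Iusem and Sosa proposed a successive projection method for equilibrium problems on a closed convex subset of $\mathbb{R}^n$, with a continuous bifunction that vanishes on the diagonal and is convex in its second argument. Their main theorem says that the iterates converge to a solution if the sets used for the projections have a common point, and do not converge if there is no solution. We give a short, self-contained proof under the same hypotheses. A single limit inequality yields both the convergence of the whole sequence and the equilibrium property of its limit. The proof also shows that the common point condition is necessary for convergence.

**Keywords:** Equilibrium Problems, Convex Feasibility Problems, Projection Methods, Fejér Monotonicity.

## 1 Introduction

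We study the *Equilibrium Problem* in the form given by Blum and Oettli [5]:

$$EP:\quad \text{Find } \bar x\in K \text{ such that } f(\bar x,y)\ge 0 \text{ for all } y\in K.$$

Throughout the paper:

1. $K\subset\mathbb{R}^n$ is nonempty, closed and convex;

2. $f:K\times K\to\mathbb{R}$ is continuous and has the following two properties:

   P1. $f(x,x)=0$ for every $x\in K$.

   P2. $f(x,\cdot)$ is convex on $K$ for every $x\in K$.

Convex minimization, variational inequalities and Nash games fit this format; see the survey [4]. We assume no monotonicity, coercivity or compactness.

Iusem and Sosa [9] approach EP through the sets

$$L_f(y)=\{x\in K: f(y,x)\le 0\},\qquad y\in K.$$

Finding a point common to all of them is the associated *Convex Feasibility Problem*, or CFP. At iteration $m$, their method looks in a bounded set $K_m\subset K$ for an index $y^m$ whose constraint is almost the most violated one, and moves toward $L_f(y^m)$. Their main result, Theorem 3.2 of [9], states that the iterates converge to a solution of EP if $\bigcap_{m\ge1}L_f(y^m)\neq\emptyset$, and that they do not converge if EP has no solution. The method was later adapted to generalized Nash problems in [10].

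After the usual projection estimate, the proof in [9] proceeds as follows.

a) It takes a joint cluster point $(x^*,y^*)$ of the two sequences and proves, by two opposite inequalities, that $f(y^*,x^*)=0$.

b) It constructs a ball whose intersection with $K$ lies in all but finitely many $K_m$, and poses an auxiliary equilibrium problem on that intersection.

c) It shows that $x^*$ solves the auxiliary problem, using a separate theorem relating CFP to EP.

d) It removes the ball constraint by passing to an extended-valued convex minimization problem.

e) It deduces convergence of the whole sequence from the assertion that every $y^m$ lies in the ball. This assertion can fail (Example 3.5).

We work instead with the union $Y$ of the sets $K_m$. One estimate shows that any cluster point $x^*$ satisfies

$$f(y,x^*)\le 0\quad\text{for all } y\in Y.$$

The set $Y$ contains every $y^m$, and this gives convergence. It also contains every point of $K$ near $x^*$, and this gives the equilibrium property. Thus the point $y^*$, the auxiliary ball, the auxiliary problem and the minimization argument all disappear, as does the gap in (e). Both parts of the theorem are proved at once.

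The tools are classical, and the contribution is the shorter route. Lemma 2.1 is the standard Fejér inequality for projection methods [8], [2], and it is also the starting point in [9]. Controlling a constraint violation by the length of a projection step is a familiar device; a recent instance, for monotone variational inequalities, is Lemma 4.3 of [7]. Our last step is Minty's segment argument [11], which is also used for Theorem 2.1 of [9]. That this argument needs only local information is known from Aussel and Hadjisavvas [1] for variational inequalities and from Bianchi and Pini [3] for equilibrium problems; see also Section 4 of [6]. None of these results is assumed below.

The proof in [9] is the simplest earlier proof of the theorem that we know. Our numbering and comments refer to the manuscript of May 21, 2001; we have not been able to compare it with the journal version.

Section 2 contains the projection inequality, and Section 3 the algorithm and the proof. Section 4 applies the proof to the remotest set variant, whose analysis is left out of [9]. We do not treat the subgradient variants of that paper.

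## 2 Preliminaries

For a nonempty closed convex set $C\subset\mathbb{R}^n$, let $P_C$ be the orthogonal projection onto $C$. Recall that $\langle P_C(x)-u,\,x-P_C(x)\rangle\ge0$ for all $x\in\mathbb{R}^n$ and $u\in C$.

**Lemma 2.1.** *Let $C$ be as above, $x\in\mathbb{R}^n$, $p=P_C(x)$, $\alpha\in(0,1)$ and $\lambda\in[\alpha,2-\alpha]$. Then, for every $u\in C$,*

$$\|x+\lambda(p-x)-u\|^2\le\|x-u\|^2-\alpha^2\|x-p\|^2. \tag{1}$$

**Proof**: The property just recalled says that $\langle x-u,x-p\rangle\ge\|x-p\|^2$. Expanding the square, we see that the left side of (1) is at most $\|x-u\|^2-\lambda(2-\lambda)\|x-p\|^2$. Both $\lambda$ and $2-\lambda$ are at least $\alpha$. □

The only other facts we need are that a bounded sequence in $\mathbb{R}^n$ has a cluster point, and that a continuous function on a closed subset of a Euclidean space is uniformly continuous on bounded subsets.

## 3 The exact projection method

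The following is Algorithm 1 of [9]. Its parameters are a number $\alpha\in(0,1)$, relaxation factors $\lambda_m\in[\alpha,2-\alpha]$, and tolerances $\varepsilon_m\ge0$ with $\varepsilon_m\to0$.

**Algorithm 1.**

**Initial step:** Pick any $x^0\in K$.

**Iterative step:** With $x^0,\dots,x^m$ available:

a) Put

$$\rho_m=\max_{0\le j\le m}\|x^j\|,\qquad K_m=\{x\in K:\|x\|\le\rho_m+1\}. \tag{2}$$

b) Select $y^m\in K_m$ such that

$$f(y,x^m)\le f(y^m,x^m)+\varepsilon_m\quad\text{for all } y\in K_m. \tag{3}$$

c) Put

$$p^m=P_{L_f(y^m)}(x^m),\qquad x^{m+1}=x^m+\lambda_m(p^m-x^m). \tag{4}$$

In [9] the iterates are taken to lie in $K$. This is automatic if all $\lambda_m\le1$ or if $K=\mathbb{R}^n$. An overrelaxed step may leave $K$, however, and then (3) requires values of $f$ outside $K\times K$. To cover this case too, we let $f$ be continuous on $K\times D$, where $D$ is a closed set containing $K$ and the iterates. If the iterates stay in $K$, take $D=K$, and nothing has been added to the hypotheses. Otherwise take $D=\mathbb{R}^n$ and any continuous extension of $f$. In both cases P1 and P2 are required only on $K$.

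**Proposition 3.1.** *Each iteration of Algorithm 1 can be carried out.*

**Proof**: The set $K_m$ is compact and contains $x^0$, so $f(\cdot,x^m)$ has a maximizer on it, and any maximizer satisfies (3). The set $L_f(y^m)$ is closed by continuity, is convex by P2, and contains $y^m$ by P1. Hence $p^m$ exists. □

Here is the theorem of Iusem and Sosa, with a slightly stronger second item.

**Theorem 3.2.** *Let $\{x^m\}$ and $\{y^m\}$ be produced by Algorithm 1, and let $\Omega=\bigcap_{m=1}^\infty L_f(y^m)$.*

*i) If $\Omega\ne\emptyset$, then $\{x^m\}$ converges to a solution of EP.*

*ii) If $\{x^m\}$ converges, then its limit lies in $\Omega$ and solves EP. In particular, $\{x^m\}$ does not converge when EP has no solution.*

**Proof**: Assume the hypothesis of either item. We show that $\{x^m\}$ converges to a point of $\Omega$ that solves EP.

*Step 1: $\{x^m\}$ is bounded and $x^m-p^m\to0$.* In case (ii) this is clear, since $\alpha\|x^m-p^m\|\le\|x^{m+1}-x^m\|$. In case (i) it follows by summing the inequality

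$$\|x^{m+1}-u\|^2\le\|x^m-u\|^2-\alpha^2\|x^m-p^m\|^2\qquad(u\in\Omega,\ m\ge1), \tag{5}$$

which is Lemma 2.1.

*Step 2: convergence.* By Step 1 and (2), the sequences $\{x^m\}$, $\{p^m\}$ and $\{y^m\}$ are bounded. Since $f(y^m,p^m)\le0$, (3) gives

$$\max_{y\in K_m}f(y,x^m)\ \le\ f(y^m,x^m)-f(y^m,p^m)+\varepsilon_m. \tag{6}$$

The right side tends to $0$, because $x^m-p^m\to0$ and $f$ is uniformly continuous on bounded sets.

Let $x^*$ be a cluster point of $\{x^m\}$. It is also a cluster point of $\{p^m\}\subset K$, so $x^*\in K$. The sets $K_m$ increase with $m$, so (6) yields

$$f(y,x^*)\le0\quad\text{for all } y\in Y:=\bigcup_{m\ge0}K_m. \tag{7}$$

Taking $y=y^m$ shows that $x^*\in\Omega$. By (5) with $u=x^*$, the distance $\|x^m-x^*\|$ is nonincreasing for $m\ge1$. It tends to $0$ along a subsequence, and therefore $x^m\to x^*$.

*Step 3: $x^*$ solves EP.* Fix $z\in K$ and put $w_t=(1-t)x^*+tz\in K$. For all small $t\in(0,1)$ we have $\|w_t\|<\|x^*\|+1$. Since $\|x^m\|\to\|x^*\|$, (2) shows that each such $w_t$ lies in $Y$. By P1, P2 and (7),

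$$0=f(w_t,w_t)\le(1-t)f(w_t,x^*)+tf(w_t,z)\le t f(w_t,z).$$

Dividing by $t$ and letting $t\to0$ gives $f(x^*,z)\ge0$. □

**Corollary 3.3.** *The iterates of Algorithm 1 converge if and only if $\Omega\neq\emptyset$. They converge to a solution of EP whenever CFP has a solution.*

**Proof**: The first claim combines the two items of Theorem 3.2. For the second, every solution of CFP lies in $\Omega$. □

The statement in [9] adds, without an example, that the iterates may stay bounded when EP has no solution. We supply one.

**Example 3.4.** Let $K=\mathbb{R}$ and $f(x,y)=(y-x)(y-x+1)$. Then P1 and P2 hold and $L_f(y)=[y-1,y]$. There is no solution of EP, because $f(x,x-\tfrac12)=-\tfrac14$ for every $x$.

Take $x^0=-1$, $\lambda_m=\alpha=\tfrac12$ and $\varepsilon_m=0$, so that $K_0=[-2,2]$. On this interval $f(y,-1)=y(y+1)$ is largest at $y^0=2$, which gives $p^0=1$ and $x^1=0$. Next, $K_1=K_0$ and $f(y,0)=y(y-1)$ is largest at $y^1=-2$, which gives $p^1=-2$ and $x^2=-1$. The iterates alternate between $-1$ and $0$ forever.

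The next example explains why (7) is stated on $Y$.

**Example 3.5.** Let $K=\mathbb{R}$ and $f(x,y)=\max\{0,x-1\}\,(x-y)$. Then P1 and P2 hold. We have $L_f(y)=\mathbb{R}$ for $y\le1$ and $L_f(y)=[y,\infty)$ for $y>1$. The constant sequences $x^m=0$ and $y^m=1$ are a valid run of Algorithm 1, with $\rho_m=0$, $Y=[-1,1]$ and $\Omega=\mathbb{R}$.

Here CFP has no solution, so $Y$ cannot be replaced by $K$ in (7). Moreover, the auxiliary ball of [9] has center $0$ and radius $\sup_m\rho_m+\tfrac12=\tfrac12$, so it contains none of the points $y^m$. This is the gap mentioned in Section 1. It affects the proof given there, but not the theorem.

## 4 The approximately remotest set control

Section 5 of [9] describes a variant of Algorithm 1 in which step (b) becomes:

b') Select $y^m\in K_m$ such that

$$\operatorname{dist}(x^m,L_f(y))\le\operatorname{dist}(x^m,L_f(y^m))+\varepsilon_m\quad\text{for all } y\in K_m. \tag{8}$$

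Such a point exists whenever $\varepsilon_m>0$. Indeed, $y\in L_f(y)$, so the left side of (8) is bounded on $K_m$. This variant never evaluates $f$ outside $K\times K$.

**Theorem 4.1.** *Both items of Theorem 3.2 hold for all sequences $\{x^m\}$, $\{y^m\}$ produced by steps (a), (b') and (c).*

**Proof**: In the proof of Theorem 3.2, condition (3) served only to obtain (7). Under (8), for each $y\in Y$ and all large $m$,

$$\operatorname{dist}(x^m,L_f(y))\le\|x^m-p^m\|+\varepsilon_m,$$

and the right side tends to $0$ by Step 1. Hence every cluster point of $\{x^m\}$ lies in the closed set $L_f(y)$, which gives (7). The rest of the proof is unchanged. □
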